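\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\dF}{\nabla F}
\newcommand{\df}{\nabla f}
\newcommand{\yout}{\yb_{\mathrm{out}}}
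\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{Stochastic Nested Variance Reduction\\ via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of finding an $\epsilon$-approximate stationary point of an average of $n$ smooth nonconvex functions. Zhou, Xu and Gu (2018) proved that their nested variance reduction algorithm, SNVRG, solves it with $\tilde O(n\land\epsilon^{-2}+\epsilon^{-3}\land n^{1/2}\epsilon^{-2})$ stochastic gradients. Their proof is an induction over the nested loops, with a Lyapunov function for each loop. We prove the same theorem, for the same algorithm and parameters, by applying the triangle inequality in a single norm, the root mean square over the whole run. The proof has no Lyapunov function and no recursion for the error. It also uses no cancellation between the errors of different mini-batches, which even the short analyses of SpiderBoost and PAGE require. The same argument recovers the guarantee for gradient dominated functions, and shows that another choice of parameters frees SNVRG of its logarithmic factors.
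\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{align}\label{eq:problem}
\min_{\xb\in\RR^d}F(\xb):=\frac1n\sum_{i=1}^n f_i(\xb),
\end{align}
where the $f_i$ are differentiable and need not be convex. The goal is a random point $\yb$ with $\EE\|\dF(\yb)\|_2^2\le\epsilon^2$. The cost of an algorithm is its \emph{gradient complexity}, which counts the component gradients $\df_i$ that it evaluates.

Under smoothness, gradient descent costs $O(n\epsilon^{-2})$. SVRG \citep{johnson} corrects each stochastic gradient using a stored reference point, and costs $O(n+n^{2/3}\epsilon^{-2})$ \citep{allenzhu,reddi}. If the stochastic gradients have bounded variance, SCSG \citep{lei} lowers this to $O(n\land\epsilon^{-2}+\epsilon^{-10/3}\land n^{2/3}\epsilon^{-2})$. Zhou, Xu and Gu \citep{zxg,zxgjmlr} introduced \emph{Stochastic Nested Variance-Reduced Gradient descent} (SNVRG), which keeps $K+1$ reference points on different time scales. Their main theorem \citep[Theorem 4.2]{zxg} gives it the complexity $\tilde O(n\land\epsilon^{-2}+\epsilon^{-3}\land n^{1/2}\epsilon^{-2})$.

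The proof in \citep{zxg} is nested in the same way as the algorithm. Each loop receives a Lyapunov function with recursively defined weights, the weights of adjacent loops are compared, and an induction carries a descent inequality from the innermost loop outwards. The resulting key lemma rests on five further lemmas and a proposition. Short proofs of the same rate are now known for other algorithms, notably SpiderBoost \citep{wang} and PAGE \citep{page,linote}, but they do not imply the theorem for SNVRG. This suggests the following question:
\begin{center}
\emph{Does nesting make variance reduction harder to analyze, or can it make it easier?}
\end{center}
We show that it makes it easier. The error of the nested gradient estimator $\vb_t$ is a sum of only $K+1$ terms, and we can afford to add up their norms. Let $\tn{\cdot}$ be the root mean square over all iterations and all randomness. Delaying a sequence does not increase this norm. So with step size $\eta$, two reference points taken from the last $P$ iterations differ by at most $\eta P\tn{\vb_t}$ in this norm. Adding the resulting error bounds over the levels gives a geometric series, and hence
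\begin{align*}
\tn{\vb_t-\dF(\xb_t)}\le\delta+\tfrac12\tn{\vb_t},
\end{align*}
where $\delta$ bounds the error of the base batch. In other words, SNVRG is gradient descent with absolute error $\delta$ and relative error $1/2$, and the standard descent inequality completes the proof.

\subsection{Our Contributions}
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of \citep{zxg}, keeping its assumptions, algorithm, step size and constants (Theorem \ref{thm:main}). We also handle base batch sizes for which $\log\log B$ is not an integer. The theorem for gradient dominated functions follows as well (Theorem \ref{thm:pl}).
\item The proof uses only the size of each mini-batch error, and not the fact that it has mean zero. We show that the corresponding estimate for SpiderBoost cannot be derived from this information alone (Remark \ref{rem:bias}).
\item Our key lemma places a single condition on the loop lengths and batch sizes. Loops of length two satisfy it at a lower cost, which removes the $\log^3$ factor from the complexity of SNVRG (Corollary \ref{cor:nolog}).
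\end{itemize}

\subsection{Additional Related Work}

\noindent\textbf{Recursive estimators.} SARAH \citep{nguyen}, SPIDER \citep{fang}, SpiderBoost \citep{wang} and PAGE \citep{page} update their gradient estimator by an increment between consecutive iterates. The last three attain the rate above without logarithmic factors; for lower bounds see \citep{fang,page,arjevani}. The simplest proof of this rate that we know is Li's analysis of PAGE \citep{linote}. It combines a descent inequality, a mini-batch variance bound, an error recursion in which the cross terms vanish by conditional unbiasedness, and a Lyapunov function. We keep the first two ingredients and replace the last two by the triangle inequality. A recent exposition of SPIDER \citep{lodhi} also goes through such a recursion. For SNVRG itself, we know of no earlier simplification of the proof in \citep{zxg}. Table \ref{tab:compare} compares the arguments.

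\medskip\noindent\textbf{Ideas taken from earlier work.} The descent inequality \eqref{eq:descent}, which keeps a negative multiple of $\|\vb_t\|_2^2$, is standard; see \citep{nguyen} and \citep[Lemma 2]{page}. Using that term to absorb the estimation error after summing over an epoch is the method of SpiderBoost. For SVRG, which is the case $K=1$, the distance to the reference point is bounded through the intervening steps in \citep{allenzhu,ge}. The sampling bound is essentially \citep[Lemma A.1]{lei}. The gradient count follows \citep{zxg}, and the restart argument follows \citep{reddi,zxg}. Loops of length two correspond to the binary tree estimators of private optimization \citep{asi,arora}. In particular, \citep{arora} uses such a tree for nonconvex problems, with normalized steps and logarithmic losses. Our contribution is the observation that one norm controls all levels of the nested estimator at once, with no orthogonality between them.

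\begin{table}[t]
\caption{Ingredients of proofs of the $\tilde O(\epsilon^{-3}\land n^{1/2}\epsilon^{-2})$ rate. The last column says whether errors of different mini-batches have to be orthogonal.}
\label{tab:compare}
\begin{center}\small
\begin{tabular}{lccc}
\toprule
Analysis & Control of the error & Lyapunov function & Orthogonality\\
\midrule
SNVRG \citep{zxg} & induction over levels & one per level & Needed\\
SPIDER \citep{fang} & recursion in time & none & Needed\\
SpiderBoost \citep{wang} & recursion in time & none & Needed\\
PAGE \citep{page,linote} & recursion in time & one & Needed\\
SNVRG (this paper) & triangle inequality & none & No\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\medskip\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $a\land b=\min(a,b)$ and $a\lor b=\max(a,b)$. The Euclidean norm is $\|\cdot\|_2$, the indicator function is $\ind(\cdot)$, and $\EE_i$ is the average over $i\in[n]$. For $I\subseteq[n]$, let $\df_I=|I|^{-1}\sum_{i\in I}\df_i$. Logarithms have base $2$ and empty products equal $1$. In formal statements $O(\cdot)$ hides only absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

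\section{Preliminaries}

Throughout, $F$ is bounded below by $F^*$, and $L,\sigma,\epsilon>0$. We use the following conditions from \citep{zxg}.

\begin{definition}\label{def:smooth}
$F$ has \emph{averaged $L$-Lipschitz gradient} if $\EE_i\|\df_i(\xb)-\df_i(\yb)\|_2^2\le L^2\|\xb-\yb\|_2^2$ for all $\xb,\yb\in\RR^d$.
\end{definition}
In that case $\dF$ is $L$-Lipschitz by Jensen's inequality, so
\begin{align}\label{eq:smooth}
F(\yb)\le F(\xb)+\langle\dF(\xb),\yb-\xb\rangle+\frac L2\|\yb-\xb\|_2^2 .
\end{align}

\begin{definition}\label{def:var}
$F$ has \emph{stochastic gradients with bounded variance $\sigma^2$} if $\EE_i\|\df_i(\xb)-\dF(\xb)\|_2^2\le\sigma^2$ for all $\xb\in\RR^d$.
\end{definition}

\begin{definition}\label{def:pl}
$F$ is \emph{$\tau$-gradient dominated} if $F(\xb)-F^*\le\tau\|\dF(\xb)\|_2^2$ for all $\xb\in\RR^d$, where $F^*=\min F$.
\end{definition}

\section{The Algorithm}

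\noindent\textbf{SNVRG:} The algorithm of \citep{zxg} has a depth $K$, a step size parameter $M$, loop lengths $T_1,\dots,T_K$, batch sizes $B_1,\dots,B_K$, a base batch size $B_0=B$ and a number of epochs $S$. Put
\begin{align*}
\eta=\frac1{10M},\qquad P_l=\prod_{k=l+1}^KT_k,\qquad N=SP_0,\qquad t^l=\Big\lfloor\frac t{P_l}\Big\rfloor P_l\qquad(0\le l\le K).
\end{align*}
Level $l$ is refreshed every $P_l$ iterations. At iteration $t$, its latest refresh took place at time $t^l$, and $\xb_{t^l}$ is its \emph{reference point}. An epoch has $P_0$ iterations, and $t^K=t$.

A \emph{batch of size $m$} is a uniformly random subset of $[n]$ with $m\land n$ elements, drawn independently of the past. The cap is needed because \citep{zxg} samples without replacement, while some of its batch sizes may exceed $n$.

\begin{algorithm}[ht]
\caption{SNVRG$(\zb_0,F,K,M,\{T_l\},\{B_l\},B,S)$ \citep{zxg}}\label{alg}
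\begin{algorithmic}[1]
\STATE $\xb_0\gets\zb_0$
\FOR{$t=0,\dots,N-1$}
\FOR{$l=0,\dots,K$}
\IF{$P_l$ divides $t$}
\STATE Draw a batch $I$ of size $B_l$
\STATE $\gb_t^{(l)}\gets\df_I(\xb_t)$ if $l=0$, and $\gb_t^{(l)}\gets\df_I(\xb_t)-\df_I(\xb_{t^{l-1}})$ if $l\ge1$
\ELSE
\STATE $\gb_t^{(l)}\gets\gb_{t-1}^{(l)}$
\ENDIF
\ENDFOR
\STATE $\vb_t\gets\sum_{l=0}^K\gb_t^{(l)}$ and $\xb_{t+1}\gets\xb_t-\eta\vb_t$
\ENDFOR
\STATE \textbf{Output:} $\yout=\xb_t$ for an independent uniform index $t\in\{0,\dots,N-1\}$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is Algorithms 1 and 2 of \citep{zxg}, with the iterations of all epochs numbered consecutively. That paper refreshes the levels $l\ge r$, where $r$ is the least index such that $P_r$ divides $t$. These are exactly the levels for which $P_l$ divides $t$. It starts each epoch with $\gb_t^{(l)}=0$ for $l\ge1$, as happens here because then $t^{l-1}=t$. Its output is a uniform iterate of a uniform epoch, which has the law of $\yout$.

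Since $P_l$ divides $P_{l-1}$, rounding $t^l$ down to a multiple of $P_{l-1}$ gives $t^{l-1}$. Therefore the \emph{reference gradients} satisfy, for every $t$,
\begin{align}\label{eq:g}
\gb_t^{(0)}=\df_{I_0}(\xb_{t^0}),\qquad \gb_t^{(l)}=\df_{I_l}(\xb_{t^l})-\df_{I_l}(\xb_{t^{l-1}})\quad(1\le l\le K).
\end{align}
Here $I_l$ is the batch drawn for level $l$ at time $t^l$, and it is independent of $\xb_0,\dots,\xb_{t^l}$.

\medskip\noindent\textbf{SNVRG-PL:} For gradient dominated functions, \citep{zxg} runs Algorithm \ref{alg} $U$ times. Run $u$ starts from $\zb_{u-1}$ and its output is called $\zb_u$. The final output is $\zb_U$.

\section{Main Theory}\label{sec:theory}

All results below assume that $F$ satisfies Definitions \ref{def:smooth} and \ref{def:var}. We write $\Delta_F=F(\zb_0)-F^*$.

\subsection{Convergence of SNVRG}

The parameters of \citep[Lemma 4.1]{zxg} are $M=6L$, $K=\log\log B$ and
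\begin{align}\label{eq:original}
T_1=2,\quad B_1=6^KB,\qquad T_l=2^{2^{l-2}},\quad B_l=6^{K-l+1}B/2^{2^{l-1}}\quad(2\le l\le K).
\end{align}
This presumes that $B=2^{2^K}$. To cover every integer $B\ge1$, let $K\ge0$ be the least integer with $2^{2^K}\ge B$, and let $T$ be the largest power of two with $T\le\sqrt B$. Put $R_0=1$ and $R_l=T\land2^{2^{l-1}}$ for $l\ge1$, and choose
\begin{align}\label{eq:param}
M=6L,\qquad T_l=R_l/R_{l-1},\qquad B_l=6^{K-l+1}(T/R_{l-1})^2\qquad(1\le l\le K).
\end{align}
The $T_l$ and $B_l$ are positive integers, and they coincide with \eqref{eq:original} when $B=2^{2^K}$. Since $R_K=T$, we have $P_l=T/R_l$. Thus an epoch has $T$ iterations and refreshes level $l$ exactly $R_l$ times.

\begin{lemma}\label{lem:param}
With the parameters \eqref{eq:param} and any number of epochs $S\ge1$, Algorithm \ref{alg} satisfies
\begin{align}\label{eq:bound}
\EE\|\dF(\yout)\|_2^2\le\frac{240L\Delta_F}{S\sqrt B}+\frac{2\sigma^2}B\ind(B<n),
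\end{align}
and each epoch evaluates at most $30B\log^3(2\lor B)$ stochastic gradients.
\end{lemma}

Choosing $B$ and $S$ gives the main theorem.

\begin{theorem}[{\citep[Theorem 4.2]{zxg}}]\label{thm:main}
Let $C=600$, $B=n\land\lceil2C\sigma^2/\epsilon^2\rceil$ and $S=1\lor\lceil2CL\Delta_F/(B^{1/2}\epsilon^2)\rceil$, and take the other parameters from \eqref{eq:param}. Then Algorithm \ref{alg} achieves $\EE\|\dF(\yout)\|_2^2\le\epsilon^2$, and its gradient complexity is
\begin{align}\label{eq:complexity}
O\bigg(\log^3(b)\Big[b+\frac{L\Delta_F}{\epsilon^2}\,b^{1/2}\Big]\bigg),\qquad\text{where } b=2\lor\Big(\frac{\sigma^2}{\epsilon^2}\land n\Big).
\end{align}
\end{theorem}

\begin{remark}
The statement differs from that of \citep{zxg} only in making two conventions explicit. Counts are rounded to integers, and the argument of the logarithm is at least $2$.
\end{remark}

A second choice of parameters can be checked in the same way.

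\begin{corollary}\label{cor:nolog}
Keep $B$, $S$ and $M$ as in Theorem \ref{thm:main}, but take $K=\lfloor\frac12\log B\rfloor$, $T_l=2$ and $B_l=\lceil B/3^l\rceil$. Then $\EE\|\dF(\yout)\|_2^2\le\epsilon^2$, and the gradient complexity is $O(b+L\Delta_Fb^{1/2}/\epsilon^2)$.
\end{corollary}

This is the complexity of PAGE. The price is that $O(\log B)$ vectors are stored, instead of $O(\log\log B)$.

\begin{remark}\label{rem:bias}
The convergence proof uses the reference gradients only through the mean-square error bounds \eqref{eq:levels}. It therefore applies unchanged to biased or correlated errors that obey those bounds.

No such proof is possible for the one-epoch estimate of SpiderBoost, where $\eta=1/(2L)$ and the epoch length and batch size both equal $m$. The analogous bound allows an error of size $Lm^{-1/2}\|\xb_{t+1}-\xb_t\|_2$ in each increment. Take $F(x)=x$ on $\RR$ and $v_0=1$, and let this error be $-\eta Lm^{-1/2}v_t$. Then $v_t=(1-\eta Lm^{-1/2})^t$, so $F$ decreases by at most $\sqrt m/L$ during the epoch, although $F'=1$ everywhere. An estimate like \eqref{eq:key} would require a decrease of order $m/L$. So it is the nesting that lets us dispense with cancellation.
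\end{remark}

\subsection{Convergence of SNVRG-PL}

Lemma \ref{lem:param} also yields the second theorem of \citep{zxg}.

\begin{theorem}[{\citep[Theorem 4.4]{zxg}}]\label{thm:pl}
Let $F$ also be $\tau$-gradient dominated, and let $\epsilon\le\Delta_F$. Put $C=600$, $B=n\land\lceil4C\tau\sigma^2/\epsilon\rceil$, $S=\lceil2C\tau L/B^{1/2}\rceil$ and $U=\lceil\log(2\Delta_F/\epsilon)\rceil$, and take the other parameters from \eqref{eq:param}. Then SNVRG-PL achieves $\EE[F(\zb_U)-F^*]\le\epsilon$, and its gradient complexity is
\begin{align*}
O\bigg(\log^3(b')\log\frac{2\Delta_F}\epsilon\Big[b'+\tau L\sqrt{b'}\Big]\bigg),\qquad\text{where } b'=2\lor\Big(\frac{\tau\sigma^2}\epsilon\land n\Big).
\end{align*}
\end{theorem}

\section{Conclusions and Future Work}

Measured in root mean square over a run, SNVRG is gradient descent with a small absolute error and a small relative error. This takes only the triangle inequality to prove, and it gives the theorems of \citep{zxg} together with a version free of logarithms. Because the argument tolerates bias, it would be natural to try it on clipped or compressed reference gradients, for example under heavy-tailed noise. We leave this open.

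\appendix

\section{Proof of the Main Theoretical Results}

The results of Section \ref{sec:theory} follow by substituting parameters into one lemma, which is proved in Appendix \ref{app:key}.

\begin{lemma}\label{lem:key}
Suppose that the parameters of Algorithm \ref{alg} satisfy
\begin{align*}
\eta L\le\frac12\qquad\text{and}\qquad\rho:=\eta L\sum_{l=1}^K\frac{P_{l-1}}{\sqrt{B_l}}\le\frac12 .
\end{align*}
Then
\begin{align}\label{eq:key}
\EE\|\dF(\yout)\|_2^2\le\frac{2\,\EE[F(\xb_0)-F(\xb_N)]}{\eta N}+\frac{2\sigma^2}B\ind(B<n).
\end{align}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:param}}
\begin{proof}
We have $\eta L=1/60$ and $B_l=6^{K-l+1}P_{l-1}^2$, so $\rho\le\frac1{60}\sum_{j\ge1}6^{-j/2}<\frac1{60}$. Hence Lemma \ref{lem:key} applies. It gives \eqref{eq:bound}, because $N=ST\ge S\sqrt B/2$ and $F(\xb_N)\ge F^*$.

For the cost, note that $R_1\le2$ and that $R_l\le R_{l-1}^2$ for $l\ge2$. Thus $R_lB_l\le2\cdot6^{K-l+1}T^2$ for all $l\ge1$. Since $T^2\le B$, the number of gradients evaluated in an epoch is at most
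\begin{align*}
B+2\sum_{l=1}^KR_lB_l\le B+4B\sum_{j=1}^K6^j\le5\cdot6^KB .
\end{align*}
If $K=0$, the claim follows. If $K\ge1$, then $2^{K-1}<\log B$, and so $6^K\le6\cdot8^{K-1}\le6\log^3B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By the choice of $S$ and $B$, the right side of \eqref{eq:bound} is at most $\epsilon^2/5+\epsilon^2/600\le\epsilon^2$. Since $S\le1+2CL\Delta_F/(B^{1/2}\epsilon^2)$, the $S$ epochs cost at most
\begin{align*}
30\log^3(2\lor B)\Big[B+\frac{2CL\Delta_F}{\epsilon^2}B^{1/2}\Big].
\end{align*}
This implies \eqref{eq:complexity}, as $B\le(2C+1)b$ and $b\ge2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:nolog}}
\begin{proof}
The epoch length $T=2^K$ again lies in $[\sqrt B/2,\sqrt B]$, and $P_{l-1}=2T/2^l$. Hence $\rho\le\frac2{60}\sum_{l\ge1}(\sqrt3/2)^l<\frac{13}{60}$, and Lemma \ref{lem:key} gives \eqref{eq:bound}. An epoch costs at most
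\begin{align*}
B+2\sum_{l=1}^K2^l\big(B/3^l+1\big)\le5B+4T\le9B .
\end{align*}
The proof of Theorem \ref{thm:main} now applies with $9$ in place of $30\log^3(2\lor B)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pl}}
\begin{proof}
Let $D_u=\EE[F(\zb_u)-F^*]$. Use Definition \ref{def:pl}, and then apply \eqref{eq:bound} to run $u$ conditionally on $\zb_{u-1}$. This gives
\begin{align*}
D_u\le\tau\,\EE\|\dF(\zb_u)\|_2^2\le\frac{240\tau L}{S\sqrt B}D_{u-1}+\frac{2\tau\sigma^2}B\ind(B<n)\le\frac{D_{u-1}}2+\frac\epsilon4 .
\end{align*}
Therefore $D_U\le2^{-U}\Delta_F+\epsilon/2\le\epsilon$. The $US$ epochs cost at most $30U\log^3(2\lor B)[B+2C\tau LB^{1/2}]$, and $B\le(4C+1)b'$.
\end{proof}

\section{Proof of Key Lemma \ref{lem:key}}\label{app:key}

We need the usual bound on the variance of a sample mean, whose proof is recalled in Appendix \ref{app:sample}.

\begin{lemma}\label{lem:sample}
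Let $\ab_1,\dots,\ab_n\in\RR^d$ have mean $\bar\ab$, and let $I$ be a batch of size $m$. Then
\begin{align*}
\EE\Big\|\frac1{|I|}\sum_{i\in I}\ab_i-\bar\ab\Big\|_2^2\le\frac{\ind(m<n)}m\,\EE_i\|\ab_i-\bar\ab\|_2^2\le\frac1m\,\EE_i\|\ab_i\|_2^2 .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
For a sequence of random vectors $\ab_t$, define
\begin{align*}
\tn{\ab_t}=\Big(\frac1N\sum_{t=0}^{N-1}\EE\|\ab_t\|_2^2\Big)^{1/2}.
\end{align*}
This is an $L^2$ norm, so it obeys the triangle inequality. All norms below are finite because the algorithm has finitely many outcomes. Put $\delta=\sigma B^{-1/2}\ind(B<n)$. Set $\vb_t=0$ for $t<0$, so that $\tn{\vb_{t-j}}\le\tn{\vb_t}$ for every $j\ge0$.

\medskip\noindent\emph{The error.} Since $t^K=t$, we have $\vb_t-\dF(\xb_t)=\sum_{l=0}^K\eb_t^{(l)}$, where
\begin{align*}
\eb_t^{(0)}=\gb_t^{(0)}-\dF(\xb_{t^0}),\qquad\eb_t^{(l)}=\gb_t^{(l)}-\big[\dF(\xb_{t^l})-\dF(\xb_{t^{l-1}})\big]\quad(l\ge1).
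\end{align*}
Each batch in \eqref{eq:g} is independent of the points at which it is evaluated. Conditioning on those points and using Lemma \ref{lem:sample} with Definitions \ref{def:var} and \ref{def:smooth}, we get
\begin{align}\label{eq:levels}
\EE\|\eb_t^{(0)}\|_2^2\le\delta^2,\qquad\EE\|\eb_t^{(l)}\|_2^2\le\frac{L^2}{B_l}\,\EE\|\xb_{t^l}-\xb_{t^{l-1}}\|_2^2\quad(l\ge1).
\end{align}
Because $t-P_{l-1}<t^{l-1}\le t^l\le t$, we have $\|\xb_{t^l}-\xb_{t^{l-1}}\|_2\le\eta\sum_{j=1}^{P_{l-1}}\|\vb_{t-j}\|_2$. The triangle inequality, applied first over $l$ and then over $j$, now gives
\begin{align}\label{eq:relative}
\tn{\vb_t-\dF(\xb_t)}\le\delta+\sum_{l=1}^K\frac{\eta L}{\sqrt{B_l}}\sum_{j=1}^{P_{l-1}}\tn{\vb_{t-j}}\le\delta+\rho\tn{\vb_t}\le\delta+\frac12\tn{\vb_t}.
\end{align}

\noindent\emph{The descent.} By \eqref{eq:smooth} and $\eta L\le1/2$,
\begin{align*}
2\langle\dF(\xb_t),\vb_t\rangle\le\frac2\eta\big[F(\xb_t)-F(\xb_{t+1})\big]+\frac12\|\vb_t\|_2^2 .
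\end{align*}
The left side equals $\|\dF(\xb_t)\|_2^2+\|\vb_t\|_2^2-\|\vb_t-\dF(\xb_t)\|_2^2$, so
\begin{align}\label{eq:descent}
\|\dF(\xb_t)\|_2^2\le\frac2\eta\big[F(\xb_t)-F(\xb_{t+1})\big]+\|\vb_t-\dF(\xb_t)\|_2^2-\frac12\|\vb_t\|_2^2 .
\end{align}
Take expectations, average over $0\le t<N$, and insert \eqref{eq:relative}:
\begin{align*}
\EE\|\dF(\yout)\|_2^2\le\frac{2\,\EE[F(\xb_0)-F(\xb_N)]}{\eta N}+\Big(\delta+\frac12\tn{\vb_t}\Big)^2-\frac12\tn{\vb_t}^2 .
\end{align*}
Since $(p+q)^2\le2p^2+2q^2$, the last two terms add up to at most $2\delta^2$. This is \eqref{eq:key}.
\end{proof}

\section{Proof of Technical Lemma \ref{lem:sample}}\label{app:sample}

\begin{proof}
The second inequality holds because a variance is at most the second moment. For the first, if $m\ge n$ then $I=[n]$ and the left side is zero. Otherwise put $\cb_i=\ab_i-\bar\ab$. Each index lies in $I$ with probability $m/n$, and each pair of distinct indices lies in $I$ with a common probability $p$. Hence
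\begin{align*}
\EE\Big\|\sum_{i\in I}\cb_i\Big\|_2^2=\frac mn\sum_{i=1}^n\|\cb_i\|_2^2+p\sum_{i\ne j}\langle\cb_i,\cb_j\rangle .
\end{align*}
Since $\sum_i\cb_i=0$, the last sum equals $-\sum_i\|\cb_i\|_2^2\le0$. Dropping it and dividing by $m^2$ proves the claim.
\end{proof}

\end{document}
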